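# Linear-Size Formulations with Gap 1+ε for Location Routing Problems on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies linear programming formulations for the uncapacitated location/routing problem on a tree with $n$ vertices and nonnegative costs, where exactly $p$ facilities are opened and some vertices need not be visited. Aráoz, Fernández and Rueda stated that a formulation of linear size has the integrality property. We show that its gap is unbounded when non-demand vertices are present. For each integer $m\ge1$ we then give a formulation of size $O(nm)$, with cost-independent constraints, which counts facilities modulo $m$ and prescribes their number only on average. Its gap is at most 2, and is $1+O(1/\log m)$. Thus every fixed accuracy is reached in size $O(n)$, for all $p$. With equal set-up costs the gap is $1+O((\log m)/m)$. Both orders are tight for these formulations, the second for infinitely many $m$. The formulation with $m=2$ is exact if every subtree without inner demand vertices has at most three leaves. No fixed $m$ suffices when four leaves are allowed.

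## 1 Introduction

In a location/routing problem (LRP), depots are chosen together with the routes that serve the customers from them; see [11] for a survey. On a tree a route traverses each of its edges twice, so the uncapacitated LRP asks for $p$ facilities and a forest that joins all the demand to them. Like the $p$-median problem on a tree [13], it can be solved by dynamic programming. We ask how accurately it can be represented by a linear program whose size is proportional to that of the tree.

Aráoz, Fernández and Rueda [1] proposed a directed formulation with $O(n)$ variables and constraints. Their Theorem 1 shows that its matrix is totally unimodular when all vertices must be visited. Their main polyhedral result, Theorem 2, asserts the same in the presence of non-demand vertices. A prize-collecting variant is considered in [6]. The general method of Martin, Rardin and Campbell [9] turns a dynamic program into an exact formulation, which here has size $O(np)$ and can be quadratic in $n$. Without set-up costs, Ravi [12] gave a 2-approximation algorithm for the forest problem in general graphs. For median problems, it is known that fixing the number of facilities can destroy integrality, even on trees [2, 5].

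The same happens for LRPs. We show that Theorem 2 of [1] fails on a tree with four vertices, and that the gap of that formulation is unbounded. Moreover, no formulation in which $p$ enters only through an affine right-hand side has a worst-case gap below 2.

In the first part of the paper we present formulations $LR_m$, of size $O(nm)$, whose matrices depend on the residue of $p$ modulo $m$. In the second part we prove the following guarantees, for all nonnegative costs. The *width* of an instance is the largest number of leaves of a subtree whose inner vertices need not be visited.

- **Every tree, arbitrary set-up costs (Theorem 2, the main result).** The gap of $LR_m$ is at most 2, and is $1+O(1/\log m)$. Hence size $2^{O(1/\varepsilon)}n$ gives gap $1+\varepsilon$, whatever the value of $p$.
- **Every tree, equal set-up costs (Theorem 3).** Size $O(n\varepsilon^{-1}\log(2/\varepsilon))$ gives gap $1+\varepsilon$.
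- **Width at most three, arbitrary set-up costs (Theorem 1).** $LR_2$ is exact and has size $O(n)$. The instances covered by Theorem 1 of [1] have width two.

Theorem 4 shows that, for these formulations, neither rate of convergence nor the bound on the width can be improved.

Our proofs combine two solutions that open too few and too many facilities, as is usual in Lagrangian methods [7]. The closest analysis we know is that of Mestre [10] for partial totally balanced covering. It also merges two solutions along a forest, and incurs an additive error proportional to the largest cost. Here the congruence keeps both cardinalities at distance at least $m$ from $p$, and we use this distance to obtain a purely multiplicative error. We borrow four tools: the linear programs of [9], the random witness trees of Byrka, Grandoni, Rothvoß and Sanità [4], cuts at periodic depths as used by Borchers and Du [3], and systematic sampling [8].

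Section 2 defines the problem and examines the formulation of [1]. Section 3 presents $LR_m$. Section 4 gives the rounding algorithms, and Section 5 the lower bounds. Section 6 contains some conclusions.

## 2 Preliminaries

Throughout, $T=(V,E)$ is a tree with $n\ge2$ vertices. For a function $g$ and a set $A$ we write $g(A)=\sum_{a\in A}g_a$. The *inner* vertices of a tree are those that are not leaves.

### 2.1 The location-routing problem on a tree

An instance $(T,f,c,p,D,R)$ has demand vertices $D\subseteq V$ and demand edges $R\subseteq E$. The potential locations are $L=D\cup V(R)$. There are set-up costs $f:L\to\mathbb R_{\ge0}$, edge costs $c:E\to\mathbb R_{\ge0}$ covering both traversals, and an integer $1\le p\le|L|$.

**Definition 1** A *solution* is a pair $(O,F)$, with $O\subseteq L$ and $R\subseteq F\subseteq E$, such that every vertex of $L$ is connected to $O$ in $(V,F)$. Its cost is $f(O)+c(F)$. We denote by $z(p)$ the least cost of a solution with $|O|=p$.

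The *gap* of a relaxation is the ratio between $z(p)$ and its optimal value. It is *exact* if these values agree for all nonnegative costs.

Demand edges can be paid for in advance. We add $c(R)$ to the objective, give these edges cost zero, and replace $(D,R)$ by $(L,\emptyset)$. Adding a nonnegative constant cannot increase the gap. We therefore assume that $R=\emptyset$, and call $L$ the set of demand vertices.

**Definition 2** The *width* $\omega$ is the largest number of leaves of a subtree of $T$ with no inner vertex in $L$.

In particular, $\omega=2$ when $L=V$.

### 2.2 Properties and particular cases

A *branching* consists of a set $O\subseteq L$ and an orientation of some edges of $T$, such that:

- no arc enters a vertex of $O$, and exactly one arc enters each vertex of $L\setminus O$;
- at most one arc enters a vertex of $V\setminus L$, and one does if some arc leaves it.

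Following arcs backwards from a demand vertex leads to $O$, so a branching defines a solution. Each of its components that meets $L$ contains exactly one facility. Conversely, breadth-first search from $O$ in a solution $(O,F)$ gives a branching with the same facilities and no larger cost. A branching is *pruned* if it has no non-demand leaf. Deleting such leaves repeatedly prunes any branching.

For $R=\emptyset$, the relaxation in [1] has variables $y_v,x_{uv}\in[0,1]$ for the locations and arcs, and the constraints

$$
\begin{aligned}
&y(L)=p, && y_v+\sum_{u}x_{uv}=1\quad(v\in L),\\
&x_{uv}+x_{vu}\le1\quad(uv\in E), && \sum_u x_{uv}\ge x_{vw}\quad(v\notin L,\ vw\in E).
\end{aligned}\tag{1}
$$

Its integer points are the branchings with $p$ facilities.

**Example 1** Take a star with a non-demand centre, three demand leaves, unit edge costs and $f=0$. Then $z(1)=3$, $z(2)=2$ and $z(3)=0$. The average of optimal branchings for one and three facilities satisfies (1) with $p=2$ and costs $3/2$. Hence the matrix of (1) is not totally unimodular, contrary to Theorem 2 of [1].

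Now join four such stars into a tree by three edges of cost $K$ between leaves, and let $p=3$. Some star receives no facility, so $z(3)\ge K$. For every leaf $t$ of a star with centre $s$, put $y_t=x_{ts}=1/4$ and $x_{st}=3/4$. With all other variables zero, this satisfies (1) and costs 12. The gap of (1) is thus unbounded, already for $\omega=3$.

The first instance shows that $z$ need not be convex. For an integer $m\ge1$ define

$$
z_m(p)=\min\Big\{\sum_q\alpha_q z(q):\ \alpha\ge0,\ \sum_q\alpha_q=1,\ \sum_q q\alpha_q=p\Big\},\tag{2}
$$

where $q$ ranges over the integers in $[1,|L|]$ congruent to $p$ modulo $m$.

**Proposition 1** *Consider linear programs, one for each $q$ in (2), with the same variables, objective and matrix, and with a right-hand side that is affine in $q$. Suppose program $q$ has a feasible point of value at most $z(q)$, for each $q$. Then program $p$ has value at most $z_m(p)$.*

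**Proof:** Average these points with optimal weights $\alpha_q$ from (2). ∎

We will use the following fact to reduce an average of solutions to averages of two.

**Lemma 1** *Let $\mu$ be a real function on a finite set. A distribution under which $\mu$ has mean at most $p$ is a mixture of point masses with $\mu\le p$ and of two-point distributions with mean $p$ and one value on each side of $p$. If the mean is $p$, the point masses have $\mu=p$.*

**Proof:** While an element with $\mu>p$ has positive mass, so does an element with $\mu<p$. Subtract the largest possible multiple of the distribution with mean $p$ on these two elements. This shrinks the support and preserves the weighted sum of $\mu-p$. In the end only elements with $\mu\le p$ remain, and they have $\mu=p$ if that sum is zero. ∎

## 3 A polyhedral representation of size $O(nm)$

We now construct a formulation that attains the bound of Proposition 1.

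Root $T$ at any vertex and order the children of each vertex. Let $T_{v,k}$ consist of $v$ and the subtrees of its first $k$ children, and let $T_v$ be the whole subtree of $v$. We call the $2n-1$ trees $T_{v,k}$ *parts*. For $k\ge1$, the part $T_{v,k}$ is obtained by joining $T_{v,k-1}$ and $T_u$, where $u$ is the $k$-th child of $v$.

A *state* of $T_{v,k}$ is a pair $(s,q)$. The integer $q$, with $0\le q\le\min\{m-1,|V(T_{v,k})|\}$, records the number of facilities in the part modulo $m$. The label $s$ is:

- *served*, if $v$ is open or is entered by an arc inside the part;
- *waiting*, if $v$ is entered by an arc outside the part;
- *idle*, otherwise.

A *transition* of $T_{v,0}$ has no input. Its output is (served, $1\bmod m$) or (waiting, 0) if $v\in L$, and (idle, 0) or (waiting, 0) if $v\notin L$. We denote by $\tau_v$ the first of these transitions, which opens $v$.

For $k\ge1$, a transition of $T_{v,k}$ takes as inputs a state $(s',q')$ of $T_{v,k-1}$ and a state $(s'',q'')$ of $T_u$. It outputs $(s,(q'+q'')\bmod m)$ according to one row of the following table.

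| Edge $vu$ | $s'$ | $s''$ | $s$ |
|---|---|---|---|
| unused | any | idle or served | $s'$ |
| arc $(v,u)$ | waiting or served | waiting | $s'$ |
| arc $(u,v)$ | waiting | served | served |

For the part $T$ itself we keep only the set $\Theta$ of transitions whose output is idle or served and has residue $p\bmod m$. For another part $P$ and a state $\sigma$ of $P$, let $\mathrm{Out}(P,\sigma)$ and $\mathrm{In}(P,\sigma)$ be the sets of transitions that have this state of $P$ as output and as input, respectively. Let $\Theta_e$ be the set of transitions that orient edge $e$. With one variable $\xi_\tau$ per transition, the formulation is

$$
\begin{aligned}
LR_m:\quad\min\ &\sum_{v\in L}f_vy_v+\sum_{e\in E}c_ex_e\\
\text{s.t. }\ &y(L)=p &&&&\text{(3a)}\\
&\xi(\Theta)=1 &&&&\text{(3b)}\\
&\xi(\mathrm{Out}(P,\sigma))=\xi(\mathrm{In}(P,\sigma)) &&P\ne T,\ \sigma\text{ a state of }P &&\text{(3c)}\\
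&y_v=\xi_{\tau_v},\quad x_e=\xi(\Theta_e) &&v\in L,\ e\in E &&\text{(3d)}\\
&\xi\ge0. &&&&\text{(3e)}
\end{aligned}
$$

Constraints (3b)–(3e) follow the scheme of [9]. We include the short verification.

**Proposition 2** *$LR_m$ has $O(nm)$ variables, constraints and nonzero coefficients. A vector $(x,y)$ extends to a feasible point if and only if it is the expected edge and facility incidence vector of a random branching with $|O|\equiv p\pmod m$ and $\mathbb E|O|=p$. In particular, the value of $LR_m$ is $z_m(p)\le z(p)$.*

**Proof:** The table allows nine combinations of labels. Joining parts with $n'$ and $n''$ vertices therefore takes at most $36\min\{m,n'\}\min\{m,n''\}$ transitions. Number the vertices in preorder, so that the two parts are consecutive intervals. The product of the minima counts the pairs $(i,j)$ with $i$ among the last $m$ vertices of the first interval and $j$ among the first $m$ of the second. Such a pair has $0<j-i<2m$ and arises in only one join. The products thus sum to at most $2nm$. Each part has at most $3m$ states and each variable occurs in $O(1)$ constraints, so the size bound follows.

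Call a choice of one transition per part, with matching inputs and outputs, a *derivation*. A branching with $|O|\equiv p\pmod m$ gives a derivation through the meaning of the states. Conversely, in a derivation a vertex that starts as waiting receives exactly one arc, from a child or from its parent. Other vertices receive none, and idle vertices emit none. So derivations correspond to branchings with $|O|\equiv p\pmod m$.

Averages of derivations satisfy (3b)–(3e). Conversely, given a feasible $\xi$, choose $\tau\in\Theta$ with probability $\xi_\tau$ and proceed downwards. When a part $P$ is required to have state $\sigma$, choose a transition in $\mathrm{Out}(P,\sigma)$ with probability proportional to $\xi$. By (3c) and induction, every transition $\tau$ is chosen with probability $\xi_\tau$. Finally, (3a) says that $\mathbb E|O|=p$. ∎

## 4 Rounding algorithms

We say that $LR_m$ *rounds with factor $\gamma$* if, for each feasible point, there is a random solution $(O,F)$ that always has exactly $p$ facilities and satisfies

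$$
\Pr[v\in O]=y_v\quad(v\in L),\qquad\Pr[e\in F]\le\gamma x_e\quad(e\in E).\tag{4}
$$

This implies $z(p)\le\gamma z_m(p)$ for all nonnegative costs.

By Proposition 2 and Lemma 1, it suffices to round the average of two branchings, with facility sets $O_1,O_2$ and edge sets $F_1,F_2$, where

$$
|O_1|=p-a,\qquad|O_2|=p+b,\qquad a,b\text{ are positive multiples of }m.\tag{5}
$$

Their weights are $\theta=b/(a+b)$ and $1-\theta$. We may assume that both are pruned.

### 4.1 Combining two branchings

We start with two lemmas on trees.

**Lemma 2** *Take pairwise edge-disjoint subtrees of a tree. For each of them, choose a new tree on some of its vertices. The union of the new trees, regarded as a multigraph, is a forest.*

**Proof:** Suppose a cycle uses an edge of the new tree of a subtree $Q$. Deleting $E(Q)$ splits the host tree into components, each containing exactly one vertex of $Q$. Every other subtree lies in one component. Contracting the components turns the cycle into a nonempty closed walk without repeated edges in the new tree of $Q$, which is impossible. ∎

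A *piece* is a tree with at least one edge, rooted at a leaf called its *source*. Its other leaves are its *ends*.

The *binary form* of a piece is obtained by suppressing inner vertices with one child, and splitting those with more than two children by dummy edges. Each edge of the binary form represents a possibly empty set of original edges, and each original edge is represented once. The source and the inner vertices of the binary form are its *branch nodes*. There are as many branch nodes as ends.

The paths in the next lemma come from the witness tree of [4].

**Lemma 3** *For a piece $Q$, one can randomly choose a tree $\Gamma_Q$ on the ends, of maximum degree at most three, and for each end $t$ a path $W(t)$ in $Q$ from $t$ to another leaf $\pi(t)$, such that:*

*(i) the pairs $\{t,\pi(t)\}$ are distinct and form a spanning tree on the leaves of $Q$;*

*(ii) for each edge $e$ of $Q$, the set $U_e=\{t:e\in W(t)\}$ is the vertex set of a path in $\Gamma_Q$, and $\mathbb E|U_e|\le2$.*

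**Proof:** Work in the binary form. At each inner vertex, independently and uniformly, label one child edge *left* and the other *right*. The edge at the source is right.

For a branch node $u$, let $t(u)$ be the end reached by one right step followed by left steps. This is a bijection from branch nodes to ends: its inverse climbs until it has crossed a right edge. Let $\Gamma_Q$ be the image of the tree induced by the branch nodes.

If $u$ is the source, put $\pi(t(u))=u$. Otherwise, let $\pi(t(u))$ be the end reached from $u$ by left steps only. That end equals $t(u')$ for a proper ancestor $u'$ of $u$. Iterating $\pi$ therefore leads to the source, which proves (i).

Fix an edge $e$. Let $u_0$ be its upper endpoint, and let $u_1,u_2,\dots$ be the successive ancestors of $u_0$. Let $j$ be the number of consecutive left edges met when climbing, starting with $e$ itself. The path $W(t(u))$ contains $e$ exactly when there is a downward path from $u$ ending with $e$ whose edges, except possibly the first, are all left. Hence

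$$
U_e=\{t(u_0),\dots,t(u_j)\},
$$

which is a path in $\Gamma_Q$. Since $\Pr[j\ge i]\le2^{-i}$, we have $\mathbb E|U_e|=1+\mathbb Ej\le2$. ∎

Return to the branchings in (5), and put $F_0=F_1\cap F_2$. A vertex is *active* in a branching if it is open or is entered by an arc. A *client* is a component of $(V,F_0)$ whose vertices are active in both branchings. Every demand vertex and every edge of $F_0$ lies in a client. The other components are single non-demand vertices.

Fix a client $t$ and $i\in\{1,2\}$. The arcs of branching $i$ inside $t$ enter all its vertices but one. So exactly one of the following holds:

- $t$ contains one vertex of $O_i$, and no arc of branching $i$ enters $t$ from outside;
- $t$ contains no vertex of $O_i$, and exactly one such arc enters $t$.

Define the weight $\Delta_t=|t\cap O_2|-|t\cap O_1|\in\{-1,0,1\}$. The weights of all clients sum to $a+b$.

Contract $F_0$, and split each branching at the clients. Because the branchings are pruned, this gives pieces whose leaves are clients and whose inner vertices are non-demand vertices of $T$. All these pieces are edge-disjoint subtrees of the contracted tree, and each has at most $\omega$ leaves. A client is an end of exactly one piece of branching $i$ if it misses $O_i$, and of none otherwise.

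Apply Lemma 3 to every piece, and write $W_i(t)$ and $\pi_i(t)$ for the results in branching $i$. Let $\Gamma$ be the graph on the clients formed by all the trees $\Gamma_Q$. By Lemma 2, **$\Gamma$ is a forest of maximum degree at most six**.

Any set $I$ of clients now defines a pair $(O(I),F(I))$. Start with the edges $F_0$. For each client $t$, let $i=1$ if $t\in I$ and $i=2$ otherwise. If $t$ contains a vertex of $O_i$, open that vertex. Otherwise add the path $W_i(t)$.

**Lemma 4** *The pair $(O(I),F(I))$ is a solution with $p+b-\Delta(I)$ facilities. It contains an edge $e\in F_1\setminus F_2$ exactly when $U_e\cap I\ne\emptyset$, and an edge $e\in F_2\setminus F_1$ exactly when $U_e\setminus I\ne\emptyset$.*

**Proof:** Only feasibility needs an argument. By Lemmas 2 and 3(i), the pairs $\{t,\pi_i(t)\}$ of both branchings together form a forest. Each client without a facility points along its own edge of this forest. These pointers cannot form a cycle, so they lead to a client with a facility. The added paths and the edges of $F_0$ provide the corresponding connection in $T$. ∎

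It remains to choose $I$ with $\Delta(I)=b$ while seldom splitting the sets $U_e$. We use systematic sampling.

**Lemma 5** *Let $a,b$ be positive integers and $\theta=b/(a+b)$. Consider a finite set with weights $\Delta_t\in\{-1,0,1\}$ of total $a+b$, partitioned into clusters of at most $k$ elements. There is a random subset $I$ such that $\Delta(I)=b$ always, $\Pr[t\in I]=\theta$ for each $t$, and each cluster $C$ satisfies*

$$
\Pr[C\cap I\ne\emptyset]\le\theta\Big(1+\frac{k-1}{b}\Big),\qquad
\Pr[C\setminus I\ne\emptyset]\le(1-\theta)\Big(1+\frac{k-1}{a}\Big).
$$

**Proof:** Let $K^+$ be the total weight of the clusters of positive weight, and $-K^-$ that of the others. Thus $K^+-K^-=a+b$.

With probability $\theta$, put all nonpositive clusters into $I$ and set $\ell=b+K^-$. Otherwise, put none of them into $I$ and set $\ell=b$. These clusters satisfy the claimed bounds. Also $0<\ell<K^+$ and $\mathbb E\ell=b+\theta K^-=\theta K^+$.

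Split each positive cluster $C$ into $\Delta(C)$ groups of weight one. To do so, take $\Delta(C)$ elements of weight one and attach all remaining elements to one of them. Arrange the $K^+$ groups on a circle, keeping those of each cluster consecutive. Add to $I$ a uniformly random interval of $\ell$ groups.

Then $\Delta(I)=b$, and each group is selected with probability $\mathbb E\ell/K^+=\theta$. A positive cluster meets the interval with probability at most

$$
\frac{\mathbb E\ell+k-1}{K^+}\le\theta+\frac{k-1}{a+b}=\theta\Big(1+\frac{k-1}{b}\Big).
$$

The complementary interval gives the other bound. ∎

Whenever $\Delta(I)=b$ and each client lies in $I$ with probability $\theta$, the solution of Lemma 4 has $p$ facilities and satisfies the first condition in (4). Edges of $F_0$ have $x_e=1$, and edges outside $F_1\cup F_2$ are never used. So only edges belonging to exactly one branching need further attention.

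### 4.2 Cases in which the formulation is exact

**Theorem 1** *$LR_m$ rounds with factor 1, and is therefore exact, in each of the following cases:*

*(i) $m\ge\min\{p,|L|-p+1\}$;*

*(ii) $\omega=2$;*

*(iii) $\omega=3$ and $m$ is even.*

**Proof:** (i) A branching has between 1 and $|L|$ facilities, so (5) cannot occur.

(ii) Each piece has one end, so each $U_e$ is a singleton. Apply Lemma 5 with $k=1$, followed by Lemma 4.

(iii) Each piece has at most two ends, so the components of $\Gamma$ are paths. A client of nonzero weight is an end of only one piece, and has degree at most one in $\Gamma$. Each component therefore has weight between $-2$ and $2$.

Since $a+b$ is even, the components of odd weight can be merged in pairs. We obtain groups of weight $-2$, $0$ or $2$, and each $U_e$ lies in one group. Apply Lemma 5 with the groups as elements, with halved weights, parameters $a/2$ and $b/2$, and $k=1$. The union $I$ of the selected groups has weight $b$ and contains each group with probability $\theta$. Lemma 4 gives (4) with $\gamma=1$. ∎

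Case (i) is the standard dynamic programming formulation, and case (ii) is essentially the situation of Theorem 1 in [1]. Case (iii) allows arbitrarily many non-demand vertices of degree three. It includes both instances of Example 1.

### 4.3 Location/routing with arbitrary set-up costs

In general the components of $\Gamma$ are large, and we cut them. The following algorithm has an integer parameter $d\ge1$.

**Algorithm 1**

1. From the two branchings in (5), construct the clients, the paths $W_i(t)$ and the forest $\Gamma$.
2. Root each component of $\Gamma$ at a vertex of degree at most one. Choose $s\in\{0,\dots,d-1\}$ uniformly.
3. Delete the edges whose lower endpoint has depth congruent to $s$ modulo $d$. The remaining components are the clusters.
4. Choose $I$ by Lemma 5, and return $(O(I),F(I))$.

**Theorem 2** *For every instance and every $m\ge1$, the formulation $LR_m$ rounds with factor*

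$$
\gamma_m=\min_{d\in\mathbb Z_{\ge1}}\Big(1+\frac1d\Big)\Big(1+\frac{5^d-5}{4m}\Big).
$$

*We have $\gamma_m\le2$, and $\gamma_m=1+O(1/\log m)$ as $m\to\infty$. Consequently, for $0<\varepsilon\le1$ there is a formulation of size $2^{O(1/\varepsilon)}n$, with cost-independent constraints, whose gap is at most $1+\varepsilon$ for all nonnegative set-up and edge costs.*

**Proof:** Run Algorithm 1. Each vertex of $\Gamma$ has at most five children, and a cluster occupies at most $d$ consecutive depths. So clusters have at most $k=(5^d-1)/4$ clients.

Let $e\in F_1\setminus F_2$, and let $N_e$ be the number of clusters meeting $U_e$. Given the outcome of Step 1, the set $U_e$ forms a path with $|U_e|-1$ edges. Each of them is deleted with probability $1/d$. By Lemma 3(ii),

$$
\mathbb EN_e=1+\frac{\mathbb E|U_e|-1}{d}\le1+\frac1d.
$$

Edge $e$ is used only if $I$ meets one of these clusters. Condition on Steps 1–3 and apply Lemma 5. Since $b\ge m$,

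$$
\Pr[e\in F(I)]\le\mathbb EN_e\cdot\theta\Big(1+\frac{k-1}{b}\Big)
\le\Big(1+\frac1d\Big)\Big(1+\frac{5^d-5}{4m}\Big)\theta.
$$

Here $\theta=x_e$. For $e\in F_2\setminus F_1$, use the complement of $I$, the bound $a\ge m$, and $x_e=1-\theta$. This proves (4).

The choice $d=1$ gives $\gamma_m\le2$. If $m\ge d\,5^d$, then

$$
\gamma_m\le\Big(1+\frac1d\Big)\Big(1+\frac1{4d}\Big)\le1+\frac{3}{2d}.
$$

The largest such $d$ is $\Theta(\log m)$. For the last assertion, take $d=\lceil2/\varepsilon\rceil$ and $m=d\,5^d$ in Proposition 2. ∎

### 4.4 Location/routing with equal set-up costs

With equal set-up costs, a facility can be placed at any demand vertex of its component. This gives much faster convergence.

**Theorem 3** *If all set-up costs are equal, then for every $m\ge1$*

$$
z(p)\le\Big(1+\frac{8(2+\ln m)}{m}\Big)z_m(p).
$$

*For such costs and $0<\varepsilon\le1$, size $O(n\varepsilon^{-1}\log(2/\varepsilon))$ therefore gives gap at most $1+\varepsilon$.*

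**Proof:** The set-up costs add the same nonnegative constant to $z(p)$ and $z_m(p)$, so assume $f=0$. Let $\mu(F)$ be the number of components of $(V,F)$ that meet $L$. Any $F$ with $\mu(F)\le p$ extends to a solution with $p$ facilities. Given (5), it suffices to find such an $F$ whose cost is at most the stated factor times $\theta c(F_1)+(1-\theta)c(F_2)$.

*Reduction to nested forests.* Adding an edge lowers $\mu$ by one if the components of both endpoints meet $L$, and leaves it unchanged otherwise. This condition persists when other edges are added. Hence $\mu$ is nonincreasing and submodular.

Move mass $\min\{\theta,1-\theta\}$ from each of $F_1,F_2$ to each of $F_1\cap F_2,F_1\cup F_2$. The new distribution is supported on a chain and has the same expected cost. The mean of $\mu$ is at most $p$, and all its values are at distance at least $m$ from $p$. In the decomposition of Lemma 1 the point masses are already feasible. So we may assume

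$$
F_2\subseteq F_1,\qquad\mu(F_1)=p-a,\qquad\mu(F_2)=p+b,\qquad\eta:=\min\{a,b\}\ge m,
$$

with $\theta=b/M$ and $M=a+b$.

Contract $F_2$, and call the resulting vertices that meet $L$ *terminals*. In each component of $F_1\setminus F_2$ containing a terminal, choose one as root. Discard all edges that do not lie between two terminals of a component, and split at the terminals. This gives pieces with $M$ ends in total and with total cost $C\le c(F_1)-c(F_2)$. We need a set $A$ of their edges whose *gain* $\mu(F_2)-\mu(F_2\cup A)$ is at least $b$.

*A random interval.* Put the pieces in binary form. List the branch nodes of each piece in preorder, visiting first the child with fewer ends below it. Place the lists one after another on a circle with $M$ positions. Let $I$ be a uniformly random interval of $b$ nodes. Let $A$ consist of the edges represented by the child edges of nodes in $I$. Then $\mathbb Ec(A)=\theta C$.

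Let $X$ be the number of binary edges joining two branch nodes of which exactly one lies in $I$. For an inner node $u$, let $s(u)$ be the number of ends in the subtree of its first child. An edge from a node to a branch child spans one position for a first or only child, and $s(u)$ positions for the second child of $u$. An edge spanning $j$ positions is counted by $X$ with probability at most $2\min\{j,\eta\}/M$.

At most $M/j$ nodes have $s(u)\ge j$. Indeed, the nodes whose subtrees contain at least $j$ ends form a rooted forest with at most $M/j$ childless nodes, and each such $u$ has two children in that forest. Therefore

$$
\mathbb EX\le\frac2M\Big(M+\sum_{j=1}^{\eta}\frac Mj\Big)\le2(2+\ln\eta).\tag{6}
$$

Consider a maximal connected set $J\subseteq I$ in one binary tree. Suppose $\beta$ of its child edges lead to branch nodes outside $I$. The child edges of $J$ then connect $|J|+1-\beta$ terminals, counting the source if it lies in $J$. Summing over $J$ and using Lemma 2, the gain $g$ of $A$ is at least $b-X$.

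*Completing the forest.* By Lemma 3, we can fix paths $W(t)$ of total cost at most $2C$ which together connect the terminals of every piece. Among their pairs of endpoints, $M-g$ form a forest on the components of $(V,F_2\cup A)$. If $g<b$, add the $b-g$ cheapest of the corresponding paths. The gain becomes at least $b$, at an additional cost of at most

$$
\frac{2C(b-g)}{M-g}\le\frac{2CX}{a}.
$$

Now $C/a=\theta C(1/a+1/b)\le2\theta C/\eta$. By (6), the expected total cost is at most

$$
c(F_2)+\theta C\Big(1+\frac{8(2+\ln\eta)}{\eta}\Big).
$$

The function $(2+\ln\eta)/\eta$ decreases for $\eta\ge1$, and $c(F_2)+\theta C\le\theta c(F_1)+(1-\theta)c(F_2)$. The result follows. ∎

## 5 Tightness of the bounds

By Proposition 1, the following lower bounds apply to $LR_m$ and to every formulation of the type described there, whatever its size. The geometric weights in (iii) follow the idea of the lower bound in [3].

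**Theorem 4** *Let $m\ge1$.*

*(i) There are stars with $f=0$ on which $z(p)/z_m(p)$ exceeds any given number below $1+1/m$. In particular, the worst-case gap of $LR_1$ is exactly 2.*

*(ii) If $m=(4^k-1)/3$ for an integer $k\ge1$, there is an instance with $f=0$ and*

$$
\frac{z(p)}{z_m(p)}\ge1+\frac{\log_2m}{12m}.
$$

*(iii) There is an instance of width four with*

$$
\frac{z(p)}{z_m(p)}\ge1+\frac1{64(\log_2m+5)}.
$$

**Proof:** (i) Take a non-demand centre, $Km+1$ demand leaves, unit edge costs and $p=(K-1)m+1$. Then $z(p)=m+1$. In (2), put weight $1/K$ on $q=1$ and the rest on $q=Km+1$. This gives $z_m(p)\le m+1/K$. Let $K\to\infty$.

(ii) Take $m$ complete binary trees, each with $4^k$ demand leaves and no other demand vertex. Join their roots to a common demand vertex $r$. Edges incident with a demand vertex cost 2, and the others cost 1. Then $|L|=m4^k+1$ and $z(1)=3m4^k$. For $p=|L|-m$, averaging $q=1$ and $q=|L|$ gives $z_m(p)\le3m$.

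Split a pruned optimal branching into pieces at the demand vertices. Consider a piece with $j$ inner vertices and $\ell$ ends. Its inner vertices have degree three in $T$, so they are incident with $\beta=j+1-\ell$ edges outside the piece. Its cost is $2(\ell+1)+j-1=3\ell+\beta$. The numbers $\ell$ sum to $m$. Also $\beta\ge1$, since a piece with $\beta=0$ has $4^k>m$ ends.

Each $\ell$ is a signed sum of $\beta+1$ powers of two. Start from the number of leaves below the top inner vertex, and subtract the number below each omitted downward edge. If the piece misses $r$, one omitted edge points upwards, and we subtract one for the source instead. Thus $m$ is a signed sum of at most $2\sum\beta$ powers of two.

Perform the additions before the subtractions. Each operation flips a consecutive block of binary digits, and so creates at most one additional run of ones. The expansion of $m$ has $k$ such runs. Hence $z(p)\ge3m+k/2$, and $k\ge(\log_2m)/2$ gives the bound.

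(iii) Let $h$ be the least odd integer with $N=2^h\ge4m$, so that $h<\log_2m+4$. Take demand vertices, called *junctions*, indexed by a complete binary tree with levels $0,\dots,h$. A junction $v$ of level $i$ has weight $w_v=2^{h-i}$. Its set-up cost is $8w_v$ at levels 0 and $h$, and $9w_v$ at the *intermediate* levels.

For each junction $v$ of level less than $h$, form a star with a new non-demand centre and four edges:

- an edge to $v$, of cost $7w_v$;
- an edge to each of the two children of $v$, of cost $3w_v$;
- an edge of cost $3w_v$ to a new demand vertex with zero set-up cost, called a *depot*.

Attach $m$ extra demand leaves to the depot of the root star, with zero edge and set-up costs. The resulting tree has width four. Set $p=3N/2$.

In a branching, define the *excess* of a star as the cost of its used edges minus eight times the weight of the junctions its arcs enter. Every junction is either open or entered once. The cost of the branching is therefore $8N(h+1)+\rho$, where $\rho$ is the sum of the excesses and of the weights of the open intermediate junctions.

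If the star of $v$ is used, the arc entering its centre costs at least $3w_v$. Each arc from the centre to a junction contributes $-w_v$ to the excess. Call the star *full* if it joins the depot to all three junctions, directed away from the depot. Empty and full stars have excess zero, and all others have excess at least $w_v$.

A *defect* is a star that is neither empty nor full, or an open intermediate junction. A defect at $v$ contributes at least $w_v\ge1$ to $\rho$.

Making exactly the stars of even level full gives $\rho=0$ and any number of facilities in $[N-1,N-1+m]$. Making exactly those of odd level full gives $\rho=0$ and any number in $[2N,2N+m]$. These ranges lie on opposite sides of $p$, and each contains a number congruent to $p$ modulo $m$. Hence $z_m(p)\le8N(h+1)$.

Now consider a branching with $p$ facilities. It has at most $\rho$ defects. A depot, together with any extra leaves attached to it, contains a facility unless its star is a defect. So the number of facilities other than level-$h$ junctions lies between $N-1-\rho$ and $N+m+\rho$.

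At most $\rho$ junctions of level $h$ lie below a defect. For any other such junction, the stars on its path to the root are alternately full and empty. Whether it is open is thus determined by the root star. Hence the number of open level-$h$ junctions is at most $\rho$ or at least $N-\rho$. It follows that

$$
\tfrac32N\le N+m+2\rho\qquad\text{or}\qquad\tfrac32N\ge2N-1-2\rho.
$$

Since $N\ge4m$, both cases give $\rho\ge N/8$. The ratio is therefore at least $1+1/(64(h+1))$. ∎

## 6 Conclusions

The integrality property stated in [1] fails in the presence of non-demand vertices, and adding constraints that do not depend on $p$ cannot bring the worst-case gap below 2. Counting facilities modulo a constant overcomes this barrier in linear size. For uncapacitated LRPs on trees with nonnegative costs, it gives any fixed accuracy, and parity alone gives an exact formulation up to width three.

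The worst-case gap of $LR_m$ is $1+\Theta(1/\log m)$. With equal set-up costs it is $1+O((\log m)/m)$, and this order is attained for infinitely many $m$. Our lower bounds concern only the formulations covered by Proposition 1. We leave open whether another construction achieves gap $1+\varepsilon$ in size $n\cdot\mathrm{poly}(1/\varepsilon)$ for arbitrary set-up costs.
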